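# A Heilmann–Lieb Theorem for Triangle-Free 2-Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum weight of a triangle-free 2-matching, as a function of its degree sequence, is known to be M-concave. We ask what survives when the maximum is replaced by a sum. We prove that for every simple graph with nonnegative edge weights, the degree-sequence generating polynomial of triangle-free 2-matchings is Hurwitz stable, provided that each vertex of degree two receives a factor $\theta\in(0,1/2]$. The same holds for any prescribed family of forbidden triangles, however they overlap. The constant $1/2$ is optimal, and triangles cannot be replaced by cycles of any greater length. As consequences we obtain a counting version of the exchange axiom, which yields M-concavity in the limit, and triangle-free analogues of Ruelle's theorems on the zeros of graph-counting polynomials.

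## 1 Introduction

### 1.1 Previous works

A *2-matching* of a simple graph $G=(V,E)$ is the edge set of a collection of vertex-disjoint paths and cycles. It is *triangle-free* if none of the cycles has length three. Hartvigsen [7] showed that a largest triangle-free 2-matching can be found in polynomial time. The weighted problem was solved for subcubic graphs by Hartvigsen and Li [8], and for general graphs in a recent preprint of Mömke [12].

The degree sequences of these edge sets have also been studied. Cunningham [6] proved that they form a jump system. Kobayashi [10] considered the maximum weight $f_{\rm tri}(x)$ of a triangle-free 2-matching with degree sequence $x$. He proved that $f_{\rm tri}$ is M-concave in subcubic graphs and derived a steepest ascent algorithm from this. He later extended the M-concavity to all graphs [11].

For ordinary matchings, M-concavity is a consequence of a stronger analytic fact. A polynomial is *Hurwitz stable* if it does not vanish when all its variables have positive real parts. Heilmann and Lieb [9] proved that the multivariate matching polynomial has this property. Building on work of Choe, Oxley, Sokal and Wagner [4], Brändén showed that the support of a Hurwitz stable polynomial is a jump system [2], and that such polynomials with constant-parity support tropicalize to M-concave functions [3].

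For 2-matchings without forbidden cycles, Ruelle [14] proved that all zeros of $\sum_M t^{|M|}$ have negative real part. Wagner obtained the following multivariate statement. Here $d_M$ is the degree sequence of $M$, $\lambda^M=\prod_{e\in M}\lambda_e$, $z^x=\prod_v z_v^{x(v)}$, and $\nu(x)$ is the number of entries of $x$ equal to two.

**Theorem 1.1** (Wagner [15, Example 4.3], rescaled). *For $\lambda\in\mathbb R_+^E$ and $0<\theta\le 1/2$, the polynomial $\sum_M\lambda^M\theta^{\nu(d_M)}z^{d_M}$, summed over all 2-matchings $M$, is Hurwitz stable.*

### 1.2 Our result

We ask whether the M-concavity of $f_{\rm tri}$ also comes from a stable polynomial. We are not aware of earlier work on this question, even for subcubic graphs.

Let $\mathcal T$ be any family of triangles of $G$, and call a 2-matching *$\mathcal T$-free* if it contains no member of $\mathcal T$. For $\lambda\in\mathbb R_+^E$, define

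$$
g_{\mathcal T}(x)=\sum_{\substack{M\text{ a }\mathcal T\text{-free 2-matching}\\ d_M=x}}\lambda^M,
\qquad
\Psi_\theta(z)=\sum_{x\in\{0,1,2\}^V}g_{\mathcal T}(x)\,\theta^{\nu(x)}z^x .
$$

**Theorem 1.2.** *For every simple graph $G$, every family $\mathcal T$ of its triangles, every $\lambda\in\mathbb R_+^E$ and every $\theta\in(0,1/2]$, the polynomial $\Psi_\theta$ is Hurwitz stable.*

The next two corollaries hold for all such $G$, $\mathcal T$ and $\lambda$. The first is a counting form of the exchange axiom; increments are defined in Section 2.2.

**Corollary 1.3.** *For $x,y\in\{0,1,2\}^V$ and any $(x,y)$-increment $s$,*

$$
g_{\mathcal T}(x)\,g_{\mathcal T}(y)\le(\|x-y\|_1-1)\sum_t g_{\mathcal T}(x+s+t)\,g_{\mathcal T}(y-s-t),
$$

*where $t$ ranges over the $(x+s,y)$-increments.*

Setting $\lambda_e=\Lambda^{w(e)}$ and letting $\Lambda\to\infty$ recovers the jump system and M-concavity theorems for triangle-free 2-matchings in [6, 10, 11].

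**Corollary 1.4.** *Let $M$ range over the $\mathcal T$-free 2-matchings, and let $p(M)$ be the number of path components of $M$ that have at least one edge.*

1. *All zeros of $\sum_M 2^{p(M)}\lambda^M t^{|M|}$ are real and negative.*
2. *No zero of $\sum_M\lambda^M t^{|M|}$ has positive real part.*

Theorem 1.2 is best possible in two respects.

**Proposition 1.5.** *For every $\theta>1/2$, the conclusion of Theorem 1.2 fails for some graph. For every $k\ge4$ and $\theta>0$, it fails for some weighted graph if cycles of length $k$ are forbidden instead of triangles.*

The proof of Theorem 1.1 starts from $\prod_{uv\in E}(1+\lambda_{uv}z_uz_v)$ and applies a stability-preserving operator at each vertex. Such operators see only degrees, so they cannot distinguish two triangles from a hexagon on the same vertices. We instead add vertices one at a time. This reduces the theorem to the copositivity of a matrix, which we prove by a flow-conservation argument.

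The induction requires a larger model with loops and doubled edges. Triangle-free 2-matchings with doubled edges go back to Cornuéjols and Pulleyblank [5], and doubled edges also serve to compare optimal weights in [12]. The deduction of Corollary 1.3 from stability adapts an argument of Anari, Liu, Oveis Gharan, Vinzant and Vuong [1] for homogeneous polynomials.

Section 2 collects definitions and standard facts. Section 3 introduces the larger model, Section 4 proves its stability and Theorem 1.2, and Section 5 proves the remaining statements.

## 2 Preliminaries

### 2.1 Notation

All graphs are finite. The *degree sequence* $d_M\in\mathbb Z^V$ of $M\subseteq E$ records the number of edges of $M$ at each vertex. We write $\chi_v$ for the unit vector of $v\in V$.

Polynomials have one variable $z_v$ for each vertex. We write $\partial_v=\partial/\partial z_v$, and abbreviate $\partial_uf$ to $f_u$, $\partial_u\partial_vf$ to $f_{uv}$, and so on. The *Rayleigh difference* of $f$ is

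$$
\Delta_{uv}(f)=f_uf_v-ff_{uv}.
$$

### 2.2 M-concave functions

For $x,y\in\mathbb Z^V$, an *$(x,y)$-increment* is a vector $s=\pm\chi_v$ with $\|x+s-y\|_1=\|x-y\|_1-1$. Following Murota [13], a real function $f$ on $J\subseteq\mathbb Z^V$ is *M-concave* if, for all $x,y\in J$ and every $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies $x+s+t,\ y-s-t\in J$ and

$$
f(x)+f(y)\le f(x+s+t)+f(y-s-t).
$$

The domain $J$ is then a *constant-parity jump system*.

### 2.3 Stable polynomials

A real polynomial $f$ is *real stable* if it does not vanish when all variables have positive imaginary parts. Equivalently, $r\mapsto f(p+rq)$ is a nonzero polynomial with only real zeros whenever $p\in\mathbb R^V$ and $q\in\mathbb R_{>0}^V$.

**Lemma 2.1** (cf. [2]). *If $f$ is real stable, then $\operatorname{Im}(f_u/f)\le0$ when all variables have positive imaginary parts, and $\Delta_{uv}(f)\ge0$ on $\mathbb R^V$.*

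*Proof.* Fix the variables other than $z_u$ in the upper half-plane. The zeros in $z_u$ then lie in the closed lower half-plane, which gives the first assertion. By continuity, that inequality also holds at boundary points where $f\ne0$. At a real point with $f\neq0$, moving in the direction $\sqrt{-1}\,\chi_v$ gives $\partial_v(f_u/f)\le0$, that is, $\Delta_{uv}(f)\ge0$. Such points are dense in $\mathbb R^V$. ∎

We also use the following consequences of the theorems of Hurwitz and Grace–Walsh–Szegő.

**Lemma 2.2** (see [3, 4]).

1. *A nonzero limit of Hurwitz stable polynomials of bounded degree is Hurwitz stable. In particular, setting variables to zero preserves Hurwitz stability if the result is nonzero.*
2. *If $f$ is Hurwitz stable and has degree at most $d$ in $z_v$, then $z_v^df(\ldots,1/z_v,\ldots)$ is Hurwitz stable.*
3. *Let $f$ be Hurwitz stable, with degree at most two in each variable. Its polarization, obtained by replacing the powers $z_v$ and $z_v^2$ with $(z_{v,1}+z_{v,2})/2$ and $z_{v,1}z_{v,2}$, respectively, is Hurwitz stable.*

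## 3 Adding loops and doubled edges

**Definition 3.1.** A *weight system* on a finite set $V$ consists of numbers

$$
\alpha_v\ge0,\qquad \lambda_{uv}\ge0,\qquad 0\le\beta_{uv}\le\lambda_{uv}^2,\qquad 0\le\tau_{uvw}\le\lambda_{uv}\lambda_{vw}\lambda_{wu},
$$

indexed by the subsets of $V$ of size one, two, two and three, respectively. Its *polynomial* is

$$
Z=\prod_v(1-\alpha_v\partial_v^2)
\prod_{\{u,v\}}(1-\lambda_{uv}\partial_u\partial_v+\beta_{uv}\partial_u^2\partial_v^2)
\prod_{\{u,v,w\}}(1+\tau_{uvw}\partial_u^2\partial_v^2\partial_w^2)
\ \prod_v\frac{z_v^2}{2}.
$$

A pair $uv$ is *saturated* if $\beta_{uv}=\lambda_{uv}^2$.

Here $\alpha_v$ is the weight of a loop and $\beta_{uv}$ is the weight of a doubled edge, while $\tau_{uvw}$ cancels part or all of the weight of a triangle. The polynomial $Z$ has degree two in each variable, and its homogeneous part of highest degree is $\prod_v(z_v^2/2)$.

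**Lemma 3.2.** *The derivative $Z_{uu}$ is the polynomial of the weight system restricted to $V\setminus\{u\}$. Adding $\varepsilon$ to $\alpha_u$ changes $Z$ into $Z-\varepsilon Z_{uu}$, and adding $\varepsilon$ to $\beta_{uv}$ changes $Z$ into $Z+\varepsilon Z_{uuvv}$. The effects of several such changes at the same vertex $u$ add up.*

*Proof.* The operators commute and $\partial_u^3$ acts as zero. Hence every factor involving $u$ acts as the identity once $\partial_u^2$ has been applied. This gives the description of $Z_{uu}$ and the two formulas. The changes leave $Z_{uu}$ unaltered, so their effects add up. ∎

**Lemma 3.3.** *Given $G$, $\mathcal T$ and $\lambda$, put $\lambda_{uv}=0$ for non-edges and $\alpha=\beta=0$. Put $\tau_{uvw}=\lambda_{uv}\lambda_{vw}\lambda_{wu}$ on $\mathcal T$ and $\tau=0$ elsewhere. If the resulting polynomial $Z$ is real stable, then $\Psi_{1/2}$ is Hurwitz stable.*

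*Proof.* A nonzero term in the expansion of $Z$ selects a family $\mathcal S\subseteq\mathcal T$ of vertex-disjoint triangles and a 2-matching avoiding their vertices. If $M$ is the union of these edges, the coefficient is $(-1)^{|M|+|\mathcal S|}\lambda^M$. For fixed $M$, the sum over $\mathcal S$ vanishes unless $M$ is $\mathcal T$-free. Therefore

$$
Z=\sum_{M\ \mathcal T\text{-free}}(-1)^{|M|}\lambda^M\prod_v\frac{z_v^{2-d_M(v)}}{(2-d_M(v))!}
=\Big(\prod_v\frac{z_v^2}{2}\Big)\,\Psi_{1/2}\Big(\big(2\sqrt{-1}/z_v\big)_{v\in V}\Big).
$$

The map $z\mapsto2\sqrt{-1}/z$ sends the upper half-plane onto the right half-plane. ∎

## 4 Stability of $Z$

We prove stability together with two inequalities that keep the induction going.

**Theorem 4.1.** *The polynomial $Z$ of any weight system on $V$ has the following properties.*

**(a)** *For every $u\in V$, on $\mathbb R^V$,*

$$
Z_u^2-2ZZ_{uu}\ \ge\ 2\alpha_uZ_{uu}^2+2\sum_{i\ne u}\alpha_i\beta_{ui}Z_{uuii}^2 .
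$$

**(b)** *$Z$ is real stable.*

**(c)** *If $uv$ is saturated, then $\Delta_{uv}(Z)\ge\lambda_{uv}|ZZ_{uuvv}|$ on $\mathbb R^V$.*

We first deduce the main result.

*Proof for Theorem 1.2.* By (b) and Lemma 3.3, $\Psi_{1/2}$ is Hurwitz stable, and so is its polarization. The substitution

$$
z_{v,1}=(1+\sqrt{1-2\theta})\,z_v,\qquad z_{v,2}=(1-\sqrt{1-2\theta})\,z_v \tag{1}
$$

turns the polarization into $\Psi_\theta$. Both multipliers are positive when $0<\theta\le1/2$. ∎

The proof of Theorem 4.1 is by induction on $n=|V|$. For $n=0$ we have $Z=1$. From now on, let $n\ge1$ and assume the theorem for all weight systems on fewer vertices.

### 4.1 Preliminaries for the proof

Fix $u\in V$, and put $W=V\setminus\{u\}$, $H=Z_{uu}$ and $a_i=\lambda_{ui}$. For each pair $ik$ in $W$, choose $c_{ik}\in[0,\lambda_{ik}]$ with $\tau_{uik}=a_ia_kc_{ik}$. Define the polynomials

$$
K^{ik}=H_{iikk},\qquad P^{ik}=H_{ik}+c_{ik}K^{ik}.
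$$

Expanding the factors of $Z$ that involve $u$ gives

$$
Z=\Big(\frac{z_u^2}{2}-\alpha_u\Big)H-z_u\sum_ia_iH_i+\sum_i\beta_{ui}H_{ii}+\sum_{\{i,k\}}a_ia_kP^{ik}. \tag{2}
$$

Let $Q$ be the symmetric matrix indexed by $W$ with entries

$$
Q^{ik}=H_iH_k-HP^{ik}\quad(i\ne k),\qquad
Q^{ii}=H_i^2-2\max\{0,(H+\alpha_iH_{ii})H_{ii}\}.
$$

By (2), the left side of (a) minus its right side equals

$$
\sum_i\big(a_i^2H_i^2-2\beta_{ui}(H+\alpha_iH_{ii})H_{ii}\big)+\sum_{i\ne k}a_ia_kQ^{ik}\ \ge\ a^{\top}Qa, \tag{3}
$$

where the inequality uses $0\le\beta_{ui}\le a_i^2$. Our main task is to show that $a^\top Qa\ge0$.

An *$i$-variant* of $H$ is the polynomial of a weight system on $W$ that differs from the system of $H$ only in $\alpha_i$ and in the numbers $\beta_{ik}$. By Lemma 3.2, an $i$-variant differs from $H$ by a polynomial independent of $z_i$. For example, resetting $\alpha_i$ to zero gives the $i$-variant $H+\alpha_iH_{ii}$.

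For a polynomial $f$ and $k\ne i$, put

$$
Q^{ik}(f)=H_if_k-fP^{ik}.
$$

Thus $Q^{ik}(H)=Q^{ik}$, and every $i$-variant $f$ satisfies

$$
Q^{ik}(f)=\Delta_{ik}(f)-c_{ik}fK^{ik}. \tag{4}
$$

**Lemma 4.2.** *Let $f$ be an $i$-variant of $H$. The following hold at every point of $\mathbb R^W$.*

1. *We have $H_i^2\ge2fH_{ii}$, and $Q^{ik}(f)\ge-c_{ik}fK^{ik}$ for every $k\neq i$.*
2. *If $ik$ is saturated in the system of $f$, or if $K^{ik}P^{ik}\ge0$ at the point, then $Q^{ik}(f)\ge0$.*
3. *For every $k\neq i$ and $\alpha\ge0$,*
$$
Q^{ik}(f)\ge Q^{ik}(f+\alpha H_{ii})+\alpha c_{ik}\max\{0,H_{ii}K^{ik}\}.
$$

*Proof.* Theorem 4.1 holds for all variants by induction. Part 1 follows from (a), (b), Lemma 2.1 and (4).

Choose $\varepsilon\ge0$ so that $ik$ is saturated in the $i$-variant $f'=f+\varepsilon K^{ik}$. By (c) and (4), $Q^{ik}(f')\ge0$. Since $K^{ik}$ is independent of $z_k$, we have $Q^{ik}(f)=Q^{ik}(f')+\varepsilon K^{ik}P^{ik}$. This proves part 2.

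For part 3, put $\Gamma=H_{ii}H_{ik}-H_iH_{iik}$, which is independent of $z_i$. As polynomials in $z_i$, both $\Delta_{ik}(f')$ and $f'K^{ik}$ have degree at most two. Their coefficients of $z_i^2$ are $\Gamma/2$ and $H_{ii}K^{ik}/2$. Letting $z_i\to\infty$ in (c) for $f'$ therefore gives $\Gamma\ge c_{ik}|H_{ii}K^{ik}|$. Part 3 now follows from the identity

$$
Q^{ik}(f)-Q^{ik}(f+\alpha H_{ii})=\alpha\,(\Gamma+c_{ik}H_{ii}K^{ik}).\qquad ∎
$$

### 4.2 Copositivity of $Q$

**Lemma 4.3.** *At every point of $\mathbb R^W$, we have $b^\top Qb\ge0$ for all $b\in\mathbb R_+^W$.*

*Proof.* By continuity, it suffices to consider a point at which $H$ and all $H_i$ are nonzero. Divide $H$ and all its variants by the value of $H$ at this point. This scales $Q$ by a positive constant and preserves Lemma 4.2, whose inequalities are homogeneous of degree two. We may thus assume that $H=1$ at the point. All expressions below are evaluated there, after differentiation.

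Suppose that the lemma fails. Let $b$ minimize $b^\top Qb$ over the simplex

$$
\Big\{b\ge0:\ \sum_i|H_i|\,b_i=1\Big\}.
$$

Let $\mu<0$ be the minimum, and let $S=\{i:b_i>0\}$. The first-order optimality condition gives

$$
(Qb)_i=\mu|H_i|<0\qquad(i\in S). \tag{5}
$$

For distinct $i,k\in S$, the quadratic form is nonnegative on the direction $\chi_i/|H_i|-\chi_k/|H_k|$, by the second-order condition. Since $Q^{ii}\le H_i^2$ and $Q^{kk}\le H_k^2$, this implies

$$
H_iH_k-P^{ik}=Q^{ik}\le|H_iH_k|. \tag{6}
$$

Define a graph on $S$ with edge set

$$
B=\{ik:\ K^{ik}>0,\ P^{ik}<0\}.
$$

By (6), every edge $ik\in B$ has $H_iH_k<0$. Put $D=\sum_{k\in S}b_k\partial_k$, and assign to each $ik\in B$ the number

$$
\varphi(ik)=(\lambda_{ik}^2-\beta_{ik})\,\big(DK^{ik}-K^{ik}\,DH\big),
$$

which is symmetric in $i$ and $k$. Let $\Phi(i)$ be the sum of $\varphi$ over the edges of $B$ at $i$. The two ends of each edge have opposite signs, so

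$$
\sum_{i\in S}\operatorname{sign}(H_i)\,\Phi(i)=0. \tag{7}
$$

We contradict (7) by showing that $H_i\Phi(i)>0$ for every $i\in S$. Fix such an $i$, and write $\alpha=\alpha_i$ and $F=\max\{0,H_{ii}\}$.

**Step 1: the diagonal entry.** We claim that $1+\alpha H_{ii}\ge0$. Suppose otherwise, and let $k\neq i$. If $K^{ik}\le0$, then $Q^{ik}\ge0$ by Lemma 4.2(1). If $K^{ik}>0$, then parts 3 and 1 of that lemma give

$$
Q^{ik}\ge Q^{ik}(H+\alpha H_{ii})\ge-c_{ik}(1+\alpha H_{ii})K^{ik}\ge0 .
$$

Also $Q^{ii}\ge0$, by part 1 applied to $H+\alpha H_{ii}$. Hence row $i$ of $Q$ is nonnegative, contrary to (5). This proves the claim, and consequently

$$
Q^{ii}=H_i^2-2F(1+\alpha F). \tag{8}
$$

**Step 2: saturating the edges of $B$ at $i$.** Define the polynomial

$$
L=\sum_{k:\ ik\in B}(\lambda_{ik}^2-\beta_{ik})K^{ik}.
$$

It is independent of $z_i$. At our point, $L\ge0$ and $\Phi(i)=DL-L\,DH$. Both $H+L$ and $H+L+\alpha H_{ii}$ are $i$-variants in which every edge of $B$ at $i$ is saturated.

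If $F>0$, Lemma 4.2(1) applied to the second variant gives $H_i^2\ge2F(1+L+\alpha F)$. This inequality is trivial if $F=0$. By (8),

$$
Q^{ii}\ge2FL. \tag{9}
$$

We also have

$$
Q^{ik}(H+L)\ge-\alpha F\,Q^{ik}\qquad(k\in S\setminus\{i\}). \tag{10}
$$

To see this, suppose first that $K^{ik}\le0$. Since $H$ and $H+L$ are positive at our point, Lemma 4.2(1) shows that $Q^{ik}(H+L)$ and $Q^{ik}$ are nonnegative, and (10) follows. Now suppose that $K^{ik}>0$. Then $ik\in B$ or $P^{ik}\ge0$, so $Q^{ik}(H+L+\alpha H_{ii})\ge0$ by Lemma 4.2(2). Parts 3 and 1 give

$$
Q^{ik}(H+L)\ge\alpha F\,c_{ik}K^{ik}\ge-\alpha F\,Q^{ik}.
$$

**Step 3: the sign of $\Phi(i)$.** Put

$$
N=\sum_{k\ne i}b_kQ^{ik},\qquad N'=\sum_{k\ne i}b_kQ^{ik}(H+L),\qquad R=\sum_{k\ne i}b_kP^{ik}.
$$

The definitions give $N=H_i\,DH-b_iH_i^2-R$ and $N'=N+H_i\,DL-LR$. Eliminating $R$ yields

$$
H_i\Phi(i)=N'-(1+L)N-Lb_iH_i^2 .
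$$

We have $N'\ge-\alpha FN$ by (10), and $-N>b_iQ^{ii}$ by (5). Using (8) and then (9), we obtain

$$
\begin{aligned}
H_i\Phi(i)&>b_i\big((1+L+\alpha F)\,Q^{ii}-LH_i^2\big)\\
&=b_i\,(1+\alpha F)\,(Q^{ii}-2FL)\ \ge\ 0 .
\end{aligned}
$$

This holds for every $i$ in the nonempty set $S$, contradicting (7). ∎

### 4.3 Inductive proof for Theorem 4.1

**Proof of (a).** This follows from (3) and Lemma 4.3. Since $u$ and the weight system were arbitrary, (a) now holds for every weight system on $V$.

**Proof of (b).** Fix $q\in\mathbb R_{>0}^V$. For $p\in\mathbb R^V$, let $\zeta(r)$, $\eta(r)$ and $h(r)$ be the restrictions of $Z$, $Z_u$ and $H$ to the line $p+rq$. Their degrees are $2n$, $2n-1$ and $2n-2$, and their leading coefficients are positive and depend only on $q$. We must show that $\zeta$ has only real zeros.

Assume first that $\alpha_u>0$ and that $\eta$ and $h$ have no common zero. By (2),

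$$
Z_u/H=z_u-\sum_ia_iH_i/H.
$$

As $H$ is real stable, Lemma 2.1 gives $\operatorname{Im}(\eta/h)\ge q_u\operatorname{Im}r$ whenever $\operatorname{Im}r>0$. Hence all zeros of $\eta$ are real, and $(\eta/h)'\ge q_u$ at each of them. In particular, they are simple and satisfy $\eta'h>0$.

At these zeros, (a) gives $\zeta h\le-\alpha_uh^2<0$, so $\zeta\eta'<0$. Thus $\zeta$ alternates in sign along the $2n-1$ zeros of $\eta$, and it is negative at the smallest and the largest. Since $\zeta(r)\to+\infty$ as $r\to\pm\infty$, it has $2n$ real zeros.

To remove the two assumptions, write

$$
\beta_{ik}=\beta'_{ik}\lambda_{ik}^2,\qquad \tau_{ijk}=\tau'_{ijk}\lambda_{ij}\lambda_{jk}\lambda_{ki}
$$

for all pairs and triples in $V$, with all entries of $\beta'$ and $\tau'$ in $[0,1]$. The resultant of $\eta$ and $h$ is a polynomial in the parameters $(p,\alpha,\lambda,\beta',\tau')$, which range over a product of intervals.

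This resultant is not identically zero. Indeed, take $\alpha\equiv1/2$, $\lambda_{ui}=q_i$ for $i\in W$, and all other entries of $\lambda$ zero. Then

$$
h=\prod_{i\in W}\frac{(p_i+rq_i)^2-1}{2},\qquad \eta=(p_u+rq_u)h-h',
$$

and $h$ has simple zeros for generic $p$. The two assumptions therefore hold on a dense set of parameters. Having only real zeros is preserved under limits with fixed degree and leading coefficient, so (b) follows.

**Proof of (c).** Let $uv$ be saturated and let $r\in\mathbb R$. Increase $\alpha_v$ by $r^2/2$, and then replace $z_v$ by $z_v-r$. By Lemma 3.2 and Taylor's formula, the resulting polynomial is $Z-rZ_v$. Applying (a) to the modified system gives

$$
(Z_u-rZ_{uv})^2-2(Z-rZ_v)(Z_{uu}-rZ_{uuv})\ \ge\ r^2\lambda_{uv}^2Z_{uuvv}^2
$$

for all real $r$ and at all real points. At a point with $Z_v\ne0$, take $r=Z/Z_v$. We obtain

$$
\Delta_{uv}(Z)^2\ge\lambda_{uv}^2Z^2Z_{uuvv}^2 .
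$$

Since $\Delta_{uv}(Z)\ge0$ by (b) and Lemma 2.1, inequality (c) holds at such points, and by continuity everywhere. The induction is complete. ∎

## 5 Consequences and sharpness

### 5.1 The exchange inequality

*Proof for Corollary 1.3.* We may assume $g_{\mathcal T}(x)g_{\mathcal T}(y)>0$, so that $\|x-y\|_1=2m$ for some integer $m\ge1$.

Write the polarization of $\Psi_{1/2}$ as $\sum_A\gamma(A)z^A$, where $A\subseteq V\times\{1,2\}$. If $A$ has $d(v)$ elements above each vertex $v$, then

$$
\gamma(A)=2^{-\sigma(d)}g_{\mathcal T}(d),
$$

where $\sigma(d)$ is the number of nonzero entries of $d$. Put $X=\{(v,j):j\le x(v)\}$, define $Y$ from $y$ in the same way, and let $U=X\triangle Y$. Invert the variables in $X$, and then set the variables outside $U$ to zero. By Lemma 2.2, the resulting polynomial

$$
\sum_{A\subseteq U}\gamma(X\triangle A)\,z^A
$$

is Hurwitz stable. Only sets $A$ of even size contribute to it.

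Choose $e\in U$ above the vertex of $s$. Substitute $z_e=1$ and $z_j=\rho_jr$ for $j\in U\setminus\{e\}$, where $\rho_j>0$. This gives a real Hurwitz stable polynomial $\sum_{l=0}^{2m-1}\pi_lr^l$ with $\pi_0,\pi_{2m-1}>0$. Write its zeros as $-r_1,\ldots,-r_{2m-1}$, so that $\operatorname{Re}r_l\ge0$. The degree is odd, so we may take $r_1$ real and positive. Hence

$$
\frac{\pi_1}{\pi_0}=\sum_l\frac1{r_l}\ge\frac1{r_1},
\qquad
\frac{\pi_{2m-2}}{\pi_{2m-1}}=\sum_lr_l\ge r_1 .
$$

With $A_j=\gamma(X\triangle\{e,j\})$ and $B_j=\gamma(Y\triangle\{e,j\})$, the product of these inequalities reads

$$
\gamma(X)\gamma(Y)\le\Big(\sum_j\rho_jA_j\Big)\Big(\sum_jB_j/\rho_j\Big).
$$

Taking the infimum over $\rho$ and applying the Cauchy–Schwarz inequality, we get

$$
\gamma(X)\gamma(Y)\le\Big(\sum_j\sqrt{A_jB_j}\Big)^2\le(2m-1)\sum_jA_jB_j. \tag{11}
$$

Each $j\in U\setminus\{e\}$ determines an $(x+s,y)$-increment $t$, and the sets in $A_j$ and $B_j$ correspond to $x+s+t$ and $y-s-t$. Passing from $(x,y)$ to $(x+s+t,y-s-t)$ does not decrease the number of nonzero entries at any vertex.

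An increment $t$ arises from at most two indices $j$. When it arises from two, the entries at its vertex change from $\{0,2\}$ to $(1,1)$, so the total number of nonzero entries increases by at least one. Multiplying (11) by $2^{\sigma(x)+\sigma(y)}$ therefore proves the corollary. ∎

### 5.2 Zeros in one variable

*Proof for Corollary 1.4.* We have $|M|=\nu(d_M)+p(M)$. The first polynomial is therefore $\Psi_{1/2}$ with every variable equal to $\sqrt{2t}$. For $t\notin(-\infty,0]$, this square root can be chosen with positive real part, so the value is nonzero. The value at $t=0$ is $1$.

The second polynomial is $\Psi_1$ with every variable equal to $\sqrt t$. For $\theta=1$, the multipliers in (1) are $1\pm\sqrt{-1}$. If $\operatorname{Re}t>0$, then $|\arg\sqrt t|<\pi/4$, so all the substituted variables have positive real part. The polarization of $\Psi_{1/2}$ does not vanish there. ∎

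### 5.3 Sharpness

*Proof for Proposition 1.5.* For a star with $d$ edges of unit weight, setting all variables equal to $\sqrt t$ gives $1+dt+\theta\binom d2t^2$. If $\theta>1/2$ and $d$ is large, this polynomial has a nonreal zero. Hence $\Psi_\theta$ is not Hurwitz stable.

Next, let $G$ be the cycle $(1,2,\ldots,k)$ with $k\ge4$, and forbid this cycle. Suppose that the generating polynomial were Hurwitz stable for all positive $\lambda$. Its homogeneous part of highest degree comes from the Hamiltonian paths and equals

$$
\theta^{k-2}\lambda^E\prod_vz_v^2\ \sum_{uv\in E}\frac1{\lambda_{uv}z_uz_v}.
$$

Scaling all variables and passing to the limit shows that this part is Hurwitz stable. After inverting the variables, so is $\sum_{uv\in E}z_uz_v/\lambda_{uv}$. Keep $\lambda_{12}=\lambda_{34}=1$ and let the other weights tend to infinity. The limit $z_1z_2+z_3z_4$ vanishes at $z_1=z_2=1+\sqrt{-1}$, $z_3=z_4=1-\sqrt{-1}$, contradicting Lemma 2.2(1). ∎

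We have not determined the best range of $\theta$ under a degree bound, in particular for subcubic graphs. Without forbidden triangles, maximum degree $d\ge2$ permits $\theta\le d/(2d-2)$ [14, 15]. This bound does not carry over in general: for $d=2$ it allows $\theta\le1$, whereas a single forbidden triangle gives $1+3t+3\theta t^2$, which requires $\theta\le3/4$.
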